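\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\jet}{\mathbf{j}}

\begin{document}

\title{The regression error of the control randomization algorithm:\\ a one-sided bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The control randomization algorithm of Kharroubi, Langren\'e and Pham returns two estimates of the value of a stochastic control problem, and the gap between them is used to judge the regression basis. Yet the usual argument that the first estimate is biased upward neglects the error due to the basis. We bound its downward error with this contribution included. For any Markov decision problem with bounded rewards, and any bounded linear basis containing the constants, the bound depends on how well the basis approximates the density ratios of one good control. It is polynomial in the number of time steps and in an inverse-inequality constant, and requires neither stability nor Bellman completeness.

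We apply it to diffusions with Lipschitz, possibly degenerate coefficients, bounded Lipschitz rewards and controls in a cube, simulated with smoothed coefficients from a slightly dispersed initial point. For any $\gamma<1$, localized polynomials of degree $K$ then underestimate the discretized value by at most $O(K^{-\gamma})$ with high probability, using polynomially many time steps and paths. The upward error admits no comparable general bound. In a periodic uncertain volatility model with sufficiently many assets and exact trigonometric projections, the worst downward error is of order $1/K$, while the upward error can reach $e^{cK^2}$.
\end{abstract}

\section{Introduction}

Consider the stochastic control problem
\begin{equation}\label{eq:control}
v=\sup_{\alpha}\E\Big[\int_0^T f(X_s^\alpha,\alpha_s)\,ds+g(X_T^\alpha)\Big],\qquad
dX^\alpha_s=b(X^\alpha_s,\alpha_s)\,ds+\sigma(X^\alpha_s,\alpha_s)\,dW_s,
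\end{equation}
started from $X_0^\alpha=0\in\R^d$. Since the volatility is controlled, its Hamilton--Jacobi--Bellman equation is fully nonlinear. For this problem we assume the following.
\begin{enumerate}
\item The controls take values in $A=[0,1]^q$, and $b,\sigma$ are Lipschitz on $\R^d\times A$. No ellipticity is required.
\item The rewards $f$ and $g$ are bounded and Lipschitz.
\end{enumerate}
Put $n=d+q$, $\Delta=T/N$ and $f_i=\Delta\cdot f$. Let $w_i$ be the $i$th Brownian increment, with each coordinate truncated at $\pm\Delta^{1/4}$. The discretized value $v_N$ is the supremum of $\E[\sum_{i<N}f_i(X_i,\alpha_i)+g(X_N)]$ for the chain
\begin{equation}\label{eq:euler}
X_{i+1}=X_i+b(X_i,\alpha_i)\Delta+\sigma(X_i,\alpha_i)w_i,\qquad X_0=0.
\end{equation}
For bounded coefficients, piecewise constant controls lose $O(N^{-1/4})$ by \cite[Theorem 2.1]{JPR}. Together with the strong error of the Euler scheme, this gives $|v_N-v|=O(N^{-1/4})$. We are concerned with the remaining errors.

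The algorithm of \cite{KLP} replaces $\alpha$ by an exogenous random process $I$ and simulates $M$ independent paths of $Z_i=(X_i,I_i)$. Write $\E_M$ for the average over these paths. Given linear spaces $\cS_i$ of functions of $(x,a)$, it computes
\begin{equation}\label{eq:scheme}
\begin{cases}
\hat V_N=g,\\[2pt]
\hat Q_i\in\displaystyle\operatorname*{arg\,min}_{\phi\in\cS_i}\ \E_M\big[\big(f_i(Z_i)+\hat V_{i+1}(X_{i+1})-\phi(Z_i)\big)^2\big],\\[8pt]
\hat V_i(x)=\max_{a\in A}\hat Q_i(x,a).
\end{cases}
\end{equation}
The first estimate is $P_1=\E_M[\hat V_0(X_0)]$. The second, $P_2$, is the expected reward obtained in \eqref{eq:euler} from a feedback that maximizes $\hat Q_i$. It can be evaluated by ordinary Monte Carlo on fresh paths, and $P_2\le v_N$.

In \cite[Section 3.3]{KLP}, the interval $[P_2,P_1]$ serves as an empirical enclosure of $v_N$, and its length is attributed to the choice of basis. The upward bias of $P_1$ is justified by Jensen's inequality \cite{BW,ACLP}, an argument that sets the regression bias aside. This leaves a question: \emph{does the interval still enclose the value when the basis is what causes its length?} A least-squares projection does not preserve inequalities, and \eqref{eq:scheme} can amplify its errors exponentially in $N$.

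We show that this amplification can only push $P_1$ upward. To state the result for \eqref{eq:control}, fix a scale $\eta\in(0,1]$, write $\langle x\rangle=(1+|x|^2)^{1/2}$, and simulate the forward paths as follows.
\begin{enumerate}
\item[(a)] The initial point is dispersed: $X_0=\eta\xi$, where $\xi$ is independent of $W$ and has density proportional to $\langle x\rangle^{-d-2}$.
\item[(b)] The coefficients in \eqref{eq:euler} are replaced by smooth functions such that
\begin{equation}\label{eq:smooth}
|b_\eta-b|+|\sigma_\eta-\sigma|\le C_0\eta,\qquad
|\partial^\beta b_\eta|+|\partial^\beta\sigma_\eta|\le C_{|\beta|}\,\eta^{1-|\beta|}\quad(|\beta|\ge1).
\end{equation}
Mollification of a Lipschitz extension provides these. Smooth coefficients with bounded derivatives of all positive orders need no change.
\item[(c)] The process $I$ is independent of $(\xi,W)$. Its initial value is uniform on $A$, and at each date it is redrawn uniformly with probability $1-e^{-\lambda\Delta}$. The intensity $\lambda\in[0,\infty]$ is arbitrary.
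\end{enumerate}
Let $[x]_R$ denote the coordinatewise truncation of $x$ to $[-R,R]$.

\begin{thm}\label{thm:main}
Fix $\gamma\in(0,1)$ and $\kappa>0$. For an integer $K\ge1$, simulate according to {\rm(a)--(c)} with $\eta=K^{-\gamma}$. Let each $\cS_i$ consist of the polynomials of total degree at most $K$ in $([x]_R,a)$, where $R=K^{(1-\gamma)/2}$. There are constants $C,N_0$, independent of $K,N,M,\lambda$, such that if
\[
N_0\le N\le K^\kappa,\qquad M\ge N^2K^{10n+12},
\]
then, with probability at least $1-e^{-K}$,
\[
P_2\le v_N\le P_1+CK^{-\gamma}.
\]
\end{thm}

On this event the fitted feedback loses at most $P_1-P_2+CK^{-\gamma}$. The mid-estimate $\max(P_2,(P_1+P_2)/2)$ of \cite{KLP} is within $\frac12(P_1-P_2)^++CK^{-\gamma}$ of $v_N$. Thus a small observed gap certifies the computation, although the theorem does not promise that the gap is small.

The paper is organized as follows.

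Section \ref{sec:scheme} proves the one-sided bound for general dynamics and bases, first for exact projections and then for empirical ones. The main observation is that the single number $P_1$ controls all the iterates. Either $P_1$ already exceeds the value, or no exponential amplification has occurred.

Section \ref{sec:appli} proves Theorem \ref{thm:main} and a version for other bases. It then shows, in an uncertain volatility model, that the upward error can be exponentially large, and compares the results with earlier work. Section \ref{sec:conclusion} concludes.

\section{Regression scheme}\label{sec:scheme}

In this section the state space $E$ is any measurable space and $A$ is any compact metric space. An initial law and a transition kernel $p(dx'\mid x,a)$ are given. The rewards are bounded and measurable, and we put $B=\|g\|_\infty+\sum_{i<N}\|f_i\|_\infty$.

A \emph{control} is a process $(X_i^\alpha,\alpha_i)$, on any probability space, with the given initial law and such that $X^\alpha_{i+1}$ has law $p(\cdot\mid X_i^\alpha,\alpha_i)$ given $(X_i^\alpha,\alpha_i)$. Its reward is
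\[
J(\alpha)=\E\Big[\sum_{i<N}f_i(X_i^\alpha,\alpha_i)+g(X_N^\alpha)\Big].
\]
The simulated process $Z_i=(X_i,I_i)$ may be any control. We denote the law of $Z_i$ by $\mu_i$.

Each $\cS_i$ has dimension at most $d_{\cS}$, contains the constants, and consists of bounded measurable functions that are continuous in $a$. We assume the inverse inequality
\begin{equation}\label{eq:zeta}
\|\phi\|_\infty:=\sup_{E\times A}|\phi|\le\zeta\,\|\phi\|_{L^2(\mu_i)},\qquad \phi\in\cS_i,\quad i<N.
\end{equation}
In particular $\zeta\ge1$. If $(X^\alpha_i,\alpha_i)$ has law $\rho_i\mu_i$ for every $i<N$, define
\begin{equation}\label{eq:D}
D(\alpha)=\Big(\sum_{i<N}\ \inf_{\phi\in\cS_i}\|\rho_i-\phi\|_\infty^2\Big)^{1/2}.
\end{equation}
Otherwise put $D(\alpha)=\infty$. This quantity involves neither the rewards nor the value functions.

\subsection{Projections}

We identify a function at date $i$ with its value at $Z_i$, and write $\|\cdot\|_2$ for the norm of $L^2(\PP)$. Let $\Pi_i$ be the orthogonal projection onto $\cS_i$. The scheme with exact projections is
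\begin{equation}\label{eq:exact}
V_N=g,\qquad Q_i=\Pi_i(f_i+V_{i+1}),\qquad V_i=\max_aQ_i(\cdot,a),\qquad P_1^\infty=\E[V_0].
\end{equation}
Introduce the gains from the maximization, their total mean, and the size of the data:
\[
G_i=V_i(X_i)-Q_i(X_i,I_i)\ge0,\qquad \Gamma=\sum_{i<N}\E[G_i],\qquad B_2=\|g\|_2+\sum_{i<N}\|f_i\|_2 .
\]

\begin{lem}[the output bounds the iterates]\label{lem:self}
We have $P_1^\infty=J(I)+\Gamma$ and $\max_i\|Q_i\|_2\le B_2+\zeta\Gamma$.
\end{lem}

\begin{proof}
Since $1\in\cS_i$, we have $\E[V_i]=\E[G_i]+\E[f_i]+\E[V_{i+1}]$. Summing gives the identity. Next, $G_{i+1}\ge0$ and \eqref{eq:zeta} give
\[
\|\Pi_iG_{i+1}\|_2=\sup\{\E[\psi G_{i+1}]:\psi\in\cS_i,\ \|\psi\|_2\le1\}\le\zeta\,\E[G_{i+1}].
\]
For $i<N-1$ we have $Q_i=\Pi_i(f_i+Q_{i+1}+G_{i+1})$, so
\[
\|Q_i\|_2\le\|f_i\|_2+\|Q_{i+1}\|_2+\zeta\,\E[G_{i+1}].
\]
Iterate, starting from $\|Q_{N-1}\|_2\le\|f_{N-1}\|_2+\|g\|_2$.
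\end{proof}

\begin{prop}[downward projection error]\label{prop:proj}
For every control $\alpha$ with $D(\alpha)<\infty$,
\begin{equation}\label{eq:proj}
J(\alpha)-P_1^\infty\le D(\alpha)\,(B_2+3\zeta\Gamma).
\end{equation}
Consequently, $P_1^\infty\ge J(\alpha)-7B\zeta D(\alpha)$.
\end{prop}

\begin{proof}
Write $D=D(\alpha)$ and $R_i=f_i+V_{i+1}-Q_i$. The residual $R_i$ is orthogonal to $\cS_i$. Under the measure $\rho_i(Z_i)\,d\PP$, the pair $(Z_i,X_{i+1})$ has the law of $(X_i^\alpha,\alpha_i,X_{i+1}^\alpha)$. As $Q_i\le V_i$,
\[
\E[\rho_iR_i]\ge\E\big[f_i(X_i^\alpha,\alpha_i)+V_{i+1}(X_{i+1}^\alpha)-V_i(X_i^\alpha)\big].
\]
Therefore
\begin{equation}\label{eq:residual}
J(\alpha)-P_1^\infty\le\sum_{i<N}\E[\rho_iR_i].
\end{equation}

We now change the weights so that the iterates cancel. Define
\[
e_{-1}=0,\qquad e_i=\Pi_ie_{i-1}+(\rho_i-\Pi_i\rho_i).
\]
Then $e_i-\rho_i\in\cS_i$, so $\E[\rho_iR_i]=\E[e_iR_i]$. Also $\Pi_ie_i=\Pi_ie_{i-1}$, so $\E[e_iQ_i]=\E[e_{i-1}Q_i]$. Hence
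\begin{equation}\label{eq:telescoped}
\sum_{i<N}\E[\rho_iR_i]=\sum_{i<N}\E[e_if_i]+\E[e_{N-1}g]+\sum_{i=1}^{N-1}\E[e_{i-1}G_i].
\end{equation}

Let $\phi_i$ attain the infimum in \eqref{eq:D}, and put $u_i=\rho_i-\phi_i$. The two terms defining $e_i$ are orthogonal. Thus $\|e_i\|_2^2\le\|e_{i-1}\|_2^2+\|u_i\|_\infty^2$, which gives $\|e_i\|_2\le D$. Moreover $e_i=u_i+\Pi_i(e_{i-1}-u_i)$, so \eqref{eq:zeta} gives $|e_i|\le D+2\zeta D\le3\zeta D$. Use the first bound for the reward terms of \eqref{eq:telescoped}, and the second for the nonnegative variables $G_i$. This proves \eqref{eq:proj}.

If $P_1^\infty\ge J(\alpha)$, the last assertion is immediate. Otherwise Lemma \ref{lem:self} gives $\Gamma\le J(\alpha)-J(I)\le2B$, and \eqref{eq:proj} applies.
\end{proof}

\subsection{Empirical regressions}

We return to \eqref{eq:scheme}. The same paths are used at all dates, and the fitted functions are not truncated.

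\begin{thm}[downward error of the implemented scheme]\label{thm:general}
Let $\delta\in(0,1)$ and $\mathcal L=d_{\cS}\log(3M)+\log(N/\delta)$. There is a universal constant $c$ such that, with probability at least $1-\delta$,
\[
P_1\ge J(\alpha)-18B\zeta D(\alpha)-cBN\zeta^3\sqrt{\mathcal L/M}
\]
for every control $\alpha$ with $D(\alpha)<\infty$ and every choice of minimizers in \eqref{eq:scheme}.
\end{thm}

\begin{proof}
The normal equations for the constant function give $\E_M[\hat V_i]\ge\E_M[f_i+\hat V_{i+1}]$. Hence $P_1\ge-B$, and $J(\alpha)-P_1\le2B$ always. We may therefore assume $\zeta^2\mathcal L\le M$.

\emph{Step 1: uniform deviations.} Let $\mathcal B_i$ be the unit ball of $\cS_i$ for $\|\cdot\|_2$. Let $\varepsilon$ be the supremum of $|(\E_M-\E)[\psi(Z_i)h]|$ over $i<N$, $\psi\in\mathcal B_i$, and the following variables $h$:
\begin{itemize}
\item $\phi(Z_i)$, with $\phi\in\mathcal B_i$;
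\item $\max_a\phi(X_l,a)$, with $\phi\in\mathcal B_l$, $l\in\{i,i+1\}$ and $l<N$;
\item $f_i/\|f_i\|_\infty$ and $g/\|g\|_\infty$, when the denominators are nonzero.
\end{itemize}
Each $h$ is bounded by $\zeta$. Thus $|\psi h|\le\zeta^2$ and $\E[(\psi h)^2]\le\zeta^2$. In the uniform norm, $\psi h$ is $\zeta^2$-Lipschitz in each of $\psi$ and $\phi$. Each unit ball has a $1/M$-net with at most $(3M)^{d_{\cS}}$ points. Bernstein's inequality and a union bound over at most $5N(3M)^{2d_{\cS}}$ products give, with probability at least $1-\delta$,
\[
\varepsilon\le c'\big(\zeta\sqrt{\mathcal L/M}+\zeta^2\mathcal L/M\big)\le2c'\zeta\sqrt{\mathcal L/M},
\]
where $c'$ is universal. It remains to prove the deterministic inequality
\begin{equation}\label{eq:det}
J(\alpha)-P_1\le18B\zeta D(\alpha)+22BN\zeta^2\varepsilon.
\end{equation}
This is immediate if $P_1>B$ or $10N\zeta\varepsilon>1$, so we exclude both cases.

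\emph{Step 2: sampling as a change of rewards.} Freeze the sample, so that $\E$ and $\Pi_i$ act on an independent path. Put
\[
r_i=\hat Q_i-\Pi_i(f_i+\hat V_{i+1})\in\cS_i,\qquad S=\sum_{i<N}\|r_i\|_2,\qquad U=\max_i\|\hat Q_i\|_2 .
\]
Then $(\hat Q,\hat V)$ solves the exact scheme \eqref{eq:exact} with rewards $f_i+r_i$. By the normal equations,
\[
\|r_i\|_2=\sup_{\psi\in\mathcal B_i}(\E-\E_M)\big[\psi\,(\hat Q_i-f_i-\hat V_{i+1})\big].
\]
The definition of $\varepsilon$ and the positive homogeneity of the maximum now give
\[
S\le\varepsilon(2NU+B),\qquad |P_1-\E[\hat V_0]|\le\varepsilon U.
\]
Let $\Gamma$ be the total mean gain of this perturbed scheme. Lemma \ref{lem:self} yields $\Gamma\le2B+\varepsilon U+S$, and then
\[
U\le B+S+\zeta\Gamma\le3\zeta B+2\zeta\varepsilon B+5N\zeta\varepsilon U.
\]
Since $10N\zeta\varepsilon\le1$, it follows that
\[
U\le7\zeta B,\qquad S\le15N\zeta\varepsilon B\le\tfrac32B,\qquad\Gamma\le5B.
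\]
Adding the $r_i$ changes the reward of any control by at most $\sum_i\|r_i\|_\infty\le\zeta S$. By \eqref{eq:proj},
\[
J(\alpha)-P_1\le D(\alpha)(B+S+3\zeta\Gamma)+\zeta S+\varepsilon U,
\]
which implies \eqref{eq:det}.
\end{proof}

\section{Applications}\label{sec:appli}

\subsection{Degenerate controlled diffusions}

We work under the assumptions of the introduction, with the simulation (a)--(c). Controls in the sense of Section \ref{sec:scheme} now refer to the smoothed chain with dispersed initial point. We need a nearly optimal control whose density ratios are smooth, even though the diffusion may have no smoothing effect. The smoothness will come from the initial law.

Fix an integer $l$. For a smooth function $m\ge0$ of $z=(x,a)$, define
\[
\jet m=\big(\eta^{|\beta|}\partial^\beta m\big)_{|\beta|\le l},\qquad
F_{p,s,r}(m)=\int_{\R^d\times A}|\jet m|^p\,m^{-s}\,\langle x\rangle^r\,dz .
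\]
Here $|\cdot|$ is the Euclidean norm, $p,s\ge0$ and $r\in\R$. We require $m>0$ when $s>0$. Put
\[
\Phi_w(x,a)=\big(x+b_\eta(x,a)\Delta+\sigma_\eta(x,a)w,\ a\big),
\]
and let $\Phi_{w\#}m$ be the density of the image of $m\,dz$. Throughout this subsection, $C$ and $N_0$ do not depend on $\eta,\lambda,i,N$ or $M$.

\begin{lem}[one Euler step]\label{lem:step}
Fix $l,p,s,r$. For $N\ge N_0$, the map $\Phi_{w_i}$ is a diffeomorphism of $\R^d\times A$, and
\[
\E\big[F_{p,s,r}(\Phi_{w_i\#}m)\big]\le(1+C\Delta)\,F_{p,s,r}(m).
\]
The same holds for densities on $\R^d$ when $a$ is frozen, uniformly in $a$.
\end{lem}

\begin{proof}
Write $\Phi=\Phi_w$. For large $N$ and truncated $w$, the map $\Phi-\mathrm{Id}$ is $\frac12$-Lipschitz, and $\Phi$ leaves $a$ unchanged. Hence $\Phi$ is a diffeomorphism. The density $u=\Phi_\#m$ satisfies $u\circ\Phi=m/\det\nabla\Phi$. Repeated use of the chain rule gives
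\[
(\jet u)\circ\Phi=\Xi\,\jet m,
\]
where the entries of the matrix $\Xi$ are universal polynomials in the entries of $(\nabla\Phi)^{-1}$ and of $\eta^{|\beta|}\partial^\beta\nabla\Phi$, $|\beta|\le l$. By \eqref{eq:smooth}, the latter matrices are affine in $(\Delta,w)$, with coefficients bounded uniformly in $z$ and $\eta$. At $(\Delta,w)=0$ the matrix $\Xi$ is the identity.

After the change of variables $z\mapsto\Phi(z)$, the integrand of $F_{p,s,r}(u)$ is that of $F_{p,s,r}(m)$ multiplied by
\[
h(\Delta,w)=|\Xi e|^p\,(\det\nabla\Phi)^{1+s}\,
\frac{\langle x+b_\eta\Delta+\sigma_\eta w\rangle^r}{\langle x\rangle^r}.
\]
Here $e=\jet m/|\jet m|$, or any unit vector if $\jet m=0$. We have $h(0,0)=1$ and $|b_\eta|+|\sigma_\eta|\le C\langle x\rangle$. Therefore the first two derivatives of $h$ are bounded on a fixed neighbourhood of the origin, uniformly in $z,e,\eta$. For $N\ge N_0$ this neighbourhood contains $(\Delta,w_i)$. Since $\E[w_i]=0$ and $\E|w_i|^2\le C\Delta$, Taylor's formula gives $\E[h(\Delta,w_i)]\le1+C\Delta$. Integrate in $z$. The proof with frozen $a$ is the same.
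\end{proof}

Let $\mathcal H_j(\eta)$ be the set of smooth functions $u$ on $\R^d\times A$ such that
\[
|\partial^\beta u(x,a)|\le\eta^{-|\beta|}\langle x\rangle^{-j},\qquad|\beta|\le j.
\]

\begin{prop}[a nearly optimal control with smooth ratios]\label{prop:control}
Fix an integer $j\ge1$. For $N\ge N_0$ there is a control $\alpha$ with
\[
J(\alpha)\ge v_N-C\eta,\qquad \rho_i-1\in C\eta^{-2n-3}\,\mathcal H_j(\eta)\quad(i<N).
\]
\end{prop}

\begin{proof}
Take $l=j+n$. We use the embedding $W^{n,1}\subset L^\infty$ on a cube of side $\eta$, in the form
\begin{equation}\label{eq:sobolev}
\sup|u|\le C\eta^{-n}\sum_{|\beta|\le n}\eta^{|\beta|}\int_{\R^d\times A}|\partial^\beta u|.
\end{equation}
We also use that each derivative of $\langle x\rangle^r$ is bounded by a constant times $\langle x\rangle^r$.

\emph{Step 1: the sampling density.} Identify $\mu_i$ with its Lebesgue density and put $\omega=\langle x\rangle^{-d-2}$. The initial density is $\mu_0=c\eta^2(\eta^2+|x|^2)^{-(d+2)/2}$. It satisfies $|\jet\mu_0|\le C\mu_0$ and $\mu_0\ge c\eta^2\omega$. The later densities obey
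\begin{equation}\label{eq:forward}
\mu_{i+1}=e^{-\lambda\Delta}\mu_i'+(1-e^{-\lambda\Delta})\int_A\mu_i'(\cdot,a)\,da,\qquad \mu_i'=\E[\Phi_{w_i\#}\mu_i].
\end{equation}
They are positive and smooth. Differentiation under the expectation is legitimate because $w_i$ is bounded. Consider the following three functionals of the form $F_{p,s,r}$:
\[
F_1(m)=\int\frac{|\jet m|^{2l}}{m^{2l-1}},\qquad
F_2(m)=\int\frac{\omega^4}{m^3},\qquad
F_3(m)=\int|\jet m|\,\langle x\rangle^j\omega^{-2}.
\]
Each integrand is a convex function of $\jet m$, whose zeroth component is $m$. Averaging over $a$ averages the components of $\jet m$ that contain no $a$-derivative and sets the others to zero. By Jensen's inequality it increases none of the three functionals. By convexity and Lemma \ref{lem:step}, one step of \eqref{eq:forward} therefore multiplies each of them by at most $1+C\Delta$. In particular,
\[
F_1(\mu_i)\le C,\qquad F_2(\mu_i)\le C\eta^{-6}.
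\]
Put $\Theta=|\jet\mu_i|/\mu_i\ge1$. For $|\beta|\le l$ we have $\eta^{|\beta|}|\partial^\beta(1/\mu_i)|\le C\Theta^l/\mu_i$. By the Cauchy--Schwarz inequality,
\[
\int\frac{\omega^2\Theta^l}{\mu_i}\le\big(F_1(\mu_i)F_2(\mu_i)\big)^{1/2}\le C\eta^{-3}.
\]
Applying \eqref{eq:sobolev} to $\omega^2\eta^{|\beta|}\partial^\beta(1/\mu_i)$, we obtain
\begin{equation}\label{eq:invmu}
\eta^{|\beta|}\,|\partial^\beta(1/\mu_i)|\le C\eta^{-n-3}\omega^{-2},\qquad|\beta|\le j.
\end{equation}

\emph{Step 2: the control.} Take an $\eta$-optimal feedback for $v_N$. Let $(X_i^*,\alpha_i^*)$ be its trajectory in \eqref{eq:euler}, regarded as a function of $w_0,\dots,w_{i-1}$. Let $\vartheta_i$ be independent variables, independent of everything else, with a fixed smooth density compactly supported in $(0,1)^q$. Define
\[
\tilde\alpha_i=(1-\eta)\alpha_i^*+\eta\vartheta_i\in A,
\]
and let $\tilde X$ be the smoothed chain driven by $\tilde\alpha$ from $X_0=\eta\xi$. The process $\tilde\alpha$ does not depend on $X_0$. The discrete Gronwall inequality gives
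\[
\E\big[|\tilde X_i-X_i^*|^2\mid X_0\big]\le C(|X_0|^2+\eta^2).
\]
Take square roots before integrating over $X_0$. As $\E|\xi|<\infty$, we get $J(\tilde\alpha)\ge v_N-C\eta$.

Fix $\chi\in C_c^\infty(\R^d)$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. With one more independent draw, define an event $\Omega_0$ of conditional probability $\chi(X_0)$. Let $\alpha=\tilde\alpha$ on $\Omega_0$ and $\alpha=I$ off $\Omega_0$. Since $\PP(\Omega_0^c)\le\eta\E|\xi|$ and the rewards are bounded, $J(\alpha)\ge v_N-C\eta$.

\emph{Step 3: its densities.} Let $m_i$ and $\tilde m_i$ be the sub-probability densities of $(X_i,I_i)$ and $(\tilde X_i,\tilde\alpha_i)$ on $\Omega_0$. Then
\begin{equation}\label{eq:ratio}
\rho_i-1=(\tilde m_i-m_i)/\mu_i .
\end{equation}
The sequence $m_i$ obeys \eqref{eq:forward}, starting from $\chi\mu_0$. Since $F_3(\chi\mu_0)\le C$, we have $F_3(m_i)\le C$.

For $\tilde m_i$, condition on $(w_k,\vartheta_k)_{k<i}$. The conditional density $\nu_i$ of $\tilde X_i$ on $\Omega_0$ is the image of $\chi\mu_0$ under $i$ Euler steps with frozen controls, because $\tilde\alpha$ does not depend on $X_0$. As $w_i$ is independent of $(\nu_i,\tilde\alpha_i)$, Lemma \ref{lem:step} gives $\E[F_3(\nu_i)]\le C$, with $F_3$ taken on $\R^d$.

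Under the same conditioning, $\tilde\alpha_i$ is independent of $(\tilde X_i,\Omega_0)$. Its density $\varrho_i$ is a translate of a fixed smooth density rescaled by $\eta$, so $\eta^{|\beta|}\int|\partial^\beta\varrho_i|\le C$ for $|\beta|\le l$. Hence $\tilde m_i(x,a)=\E[\nu_i(x)\varrho_i(a)]$ satisfies $F_3(\tilde m_i)\le C$. By \eqref{eq:sobolev},
\[
\eta^{|\beta|}\,|\partial^\beta(\tilde m_i-m_i)|\le C\eta^{-n}\langle x\rangle^{-j}\omega^2,\qquad|\beta|\le j.
\]
Combine this with \eqref{eq:invmu}, \eqref{eq:ratio} and Leibniz's rule.
\end{proof}

Define the approximation error of the basis on smooth functions by
\[
\mathcal E_j(\eta)=\max_{i<N}\ \sup_{u\in\mathcal H_j(\eta)}\ \inf_{\phi\in\cS_i}\|u-\phi\|_\infty .
\]

\begin{thm}[general bases]\label{thm:bases}
Fix $j\ge1$ and simulate according to {\rm(a)--(c)}. Let the spaces $\cS_i$ satisfy the assumptions of Section \ref{sec:scheme}. For $N\ge N_0$, with probability at least $1-\delta$,
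\[
v_N-P_1\le C\Big(\eta+\zeta\sqrt N\,\eta^{-2n-3}\,\mathcal E_j(\eta)+N\zeta^3\sqrt{\mathcal L/M}\Big).
\]
The constants $C,N_0$ do not depend on the spaces. The same bound, without its last term, holds for $v_N-P_1^\infty$.
\end{thm}

\begin{proof}
Since $1\in\cS_i$, the control of Proposition \ref{prop:control} has $D(\alpha)\le C\sqrt N\eta^{-2n-3}\mathcal E_j(\eta)$. Apply Theorem \ref{thm:general} and Proposition \ref{prop:proj}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal Q=[-R,R]^d\times A$, and note that $R^2/\eta=K$. Every $\phi\in\cS_i$ attains its uniform norm on $\mathcal Q$. Expansion in tensor Legendre polynomials gives $\|\phi\|_\infty^2\le(K+1)^{2n}|\mathcal Q|^{-1}\int_{\mathcal Q}\phi^2$. On $\mathcal Q$, inequality \eqref{eq:invmu} gives $1/\mu_i\le C\eta^{-n-3}R^{2d+4}\le CK^{n+3}$. We may therefore take
\[
\zeta^2=CK^{3n+3},\qquad d_{\cS}=(K+1)^n .
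\]

By Jackson's theorem, a $C^j$ function on the unit cube is within $CK^{-j}$ times its $C^j$ norm of a polynomial of total degree $K$. After rescaling, each $u\in\mathcal H_j(\eta)$ is approximated on $\mathcal Q$ within $C(R/(\eta K))^j=CR^{-j}$. Outside $\mathcal Q$, both $|u(x,a)|$ and $|u([x]_R,a)|$ are at most $R^{-j}$. Hence $\mathcal E_j(\eta)\le CK^{-j(1-\gamma)/2}$. For $j$ large enough in terms of $n,\gamma,\kappa$, the second term in Theorem \ref{thm:bases} is at most $C/K$.

Finally take $\delta=e^{-K}$. The square of the third term is at most $CN^2K^{10n+9}\log(3M)/M$. This decreases in $M$, and is at most $CK^{-2}$ at $M=N^2K^{10n+12}$.
\end{proof}

\begin{rem}[the exponent]
With exact projections, no bound of order $o(1/K)$ holds uniformly over Lipschitz data. Take $b=\sigma=g=0$, $q=1$ and $t=2a-1$. Let $L_m$ be the Legendre polynomial of even degree $m\in\{K+3,K+4\}$, and put
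\[
f(a)=\frac{(1-t^2)L_m(t)}{mL_m(0)}.
\]
By Legendre's equation, $((1-t^2)L_m')^2+m(m+1)(1-t^2)L_m^2$ is maximal at $t=0$. Together with $|L_m|\le1$ and $|L_m(0)|\ge cm^{-1/2}$, this bounds $f$ and its Lipschitz constant uniformly in $K$. The function $f$ is orthogonal to $\cS_i$, so $P_1^\infty=0$. But $v_N\ge Tf(1/2)=T/m$.
\end{rem}

\begin{rem}[the dispersion]
Condition (a) cannot simply be dropped. Take $d=q=T=1$, $b=2a-1$, $\sigma=f=0$, $\lambda=\infty$ and $X_0=0$. Let $g$ vanish on $(-\infty,1/2]$, with $g(1)=1$. By Hoeffding's inequality, all simulated payoffs vanish with probability at least $1-Me^{-N/8}$. On this event $\hat Q_i\equiv0$ solves \eqref{eq:scheme}, whereas $v_N\ge1$.
\end{rem}

\begin{rem}[Theorem \ref{thm:bases} covers unstable schemes]\label{rem:unstable}
Take $d=q=1$, $b=\sigma=f=0$, and the basis of Theorem \ref{thm:main}. Let $\Pi^x$ be the projection onto its functions of $x$ alone. Let $\theta$ be the tent function of height one on $[-h,h]$, and put $\psi=\theta-\Pi^x\theta$. We have
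\[
\|\psi^-\|_2\le\|\Pi^x\theta\|_2\le\zeta\,\PP(|X_0|\le h)^{1/2}\|\theta\|_2 .
\]
Thus $\E[(\psi^+)^2]\ge\frac34\E[\psi^2]$ when $K\ge2$ and $h$ is a suitable power of $1/K$.

Add the single function $a\psi(x)$ to the basis. This does not increase $\mathcal E_j(\eta)$, and $\zeta$ remains polynomial in $K$. The new projection of a function $u(x)$ is
\[
\Pi^xu+\frac{3\,\E[u\psi]}{2\,\E[\psi^2]}\,a\psi .
\]
Let $g=\epsilon\psi$, where $\epsilon$ is a power of $1/K$ that makes $g$ $1$-Lipschitz and bounded by $1$. Then $V_i$ is a polynomial in $[x]_R$ plus $c_i\psi^+$, with $c_{N-1}=\frac32\epsilon$ and $c_{i-1}\ge\frac98c_i$. As $J(I)=0$, Lemma \ref{lem:self} gives
\[
P_1^\infty\ge\E[G_0]=c_0\E[\psi^+]\ge K^{-C}(9/8)^N .
\]
\end{rem}

\subsection{Uncertain volatility model}

The basis in Remark \ref{rem:unstable} was built to be unstable. We now show that the same asymmetry occurs with a standard basis, in a periodic version of the main model of \cite{KLP}.

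Consider $d$ assets driven by independent Brownian motions, with volatilities chosen in $A=\{\underline\sigma,\overline\sigma\}^d$, where $0\le\underline\sigma<\overline\sigma$. Their log-prices evolve by the exact transition
\[
X^j_{i+1}=X^j_i-\tfrac12a_j^2\Delta+a_j\big(W^j_{(i+1)\Delta}-W^j_{i\Delta}\big).
\]
The rewards are $2\pi$-periodic, so the state space is the torus $(\R/2\pi\mathbb Z)^d$. Let $X_0$ be uniform, and put $\bar v_N=\sup_\alpha J(\alpha)$.

The randomization $I$ is any process independent of $(X_0,W)$ such that each $I_i$ has full support. Then $X_i$ is uniform and independent of $I_i$. Let $\cS_i$ consist of the functions that, for each $a$, are trigonometric polynomials in $x$ with frequencies $m\in\mathbb Z^d$, $|m|_1\le K$. Finally, put
\[
\varphi(y)=\sum_{j\ne l}e^{\mathrm i(y_j-y_l)},\qquad k=\lfloor K/2\rfloor,\qquad\varphi_k(x)=\varphi(kx).
\]

\begin{thm}[the two sides of the error]\label{thm:uvm}\leavevmode
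\begin{enumerate}
\item[\rm(i)] If $f$ and $g$ are $1$-Lipschitz in $x$, then $P_1^\infty\ge\bar v_N-C/K$ for all $N,K\ge1$, where $C$ depends only on $d$ and $T$. For $d\ge2$ the order $1/K$ is attained.
\item[\rm(ii)] There is $d_0$, depending only on $\underline\sigma/\overline\sigma$, such that for each $d\ge d_0$ the following holds with some constants $c,C>0$. If $K\ge C$, $N\ge CK^2$, $f=0$ and $g=\epsilon\varphi_k$ with $\epsilon>0$, then
\[
|\bar v_N|\le\epsilon d^2,\qquad P_1^\infty\ge\epsilon\,(e^{cK^2}-1).
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let the coordinates of $\xi$ be independent, each with a Jackson kernel of degree at most $K/d$ as its density, so that $\E|\xi|\le C/K$. Given a control $(X^\alpha_i,\alpha_i)$, take $\xi$ independent of it. By translation invariance, $(X_i^\alpha+\xi,\alpha_i)$ is again a control. Its reward is at least $J(\alpha)-C/K$, and its density ratios belong to $\cS_i$. Proposition \ref{prop:proj} applies with $D=0$.

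For sharpness, take $g=0$ and $f(x,a)=\pm\cos((K+1)x_1)/(K+1)$, with the sign determined by $a_2$. Then $P_1^\infty=0$. Keeping $a_1$ constant and choosing $a_2$ to match the sign of the cosine earns $2T/(\pi(K+1))$.

(ii) Let $P^a$ be the transition operator and $\pi_K$ the Fourier truncation. They commute, and $Q_i(\cdot,a)=P^a\pi_KV_{i+1}$. Below, $\E$ denotes the mean on the torus. Note that $\E[\varphi]=0$ and $\E[\varphi^2]=\max|\varphi|=d(d-1)$. In particular $|\bar v_N|\le\epsilon d^2$.

\emph{Step 1: reduction to one mode.} The function $\Psi=\max_aP^a\varphi_k$ is $2\pi/k$-periodic in each variable and invariant under translations along $(1,\dots,1)$. Its frequencies therefore have the form $km$ with $m\in\mathbb Z^d$ and $\sum_jm_j=0$. For such $m$ the norm $|m|_1$ is even. Since $2k\le K<4k$, the truncation retains only $m=0$ and the vectors with one entry $1$ and one entry $-1$. The latter have equal coefficients, because $\Psi$ is invariant under permutations. Thus
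\[
\pi_K\Psi=\E[\Psi]+\Lambda\varphi_k,\qquad\Lambda=\frac{\E[\Psi\varphi_k]}{d(d-1)}.
\]
Suppose that $\Lambda>1$. By induction, $\pi_KV_i$ is a constant plus $\epsilon\Lambda^{N-i}\varphi_k$, and
\[
P_1^\infty=\epsilon\,\E[\Psi]\,\frac{\Lambda^N-1}{\Lambda-1}.
\]
When all volatilities equal $\underline\sigma$, we have $P^a\varphi_k=\theta\varphi_k$ with $\theta=e^{-k^2\underline\sigma^2\Delta}\le1$. Hence $\Psi-\theta\varphi_k\ge0$, and
\[
(\Lambda-\theta)\,d(d-1)=\E[(\Psi-\theta\varphi_k)\varphi_k]\le d(d-1)\,\E[\Psi].
\]
So $\E[\Psi]\ge\Lambda-1$, and
\begin{equation}\label{eq:growth}
P_1^\infty\ge\epsilon(\Lambda^N-1).
\end{equation}

\emph{Step 2: the growth factor.} Put $\tau=k^2\Delta$ and $s_\pm=(\overline\sigma^2\pm\underline\sigma^2)/2$. The operator $P^a$ multiplies $e^{\mathrm ik(x_j-x_l)}$ by
\[
\exp\Big(-\frac\tau2\big[a_j^2(1+\mathrm i/k)+a_l^2(1-\mathrm i/k)\big]\Big).
\]
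For fixed $d$ and $\tau\le1$, expand and maximize over each $a_j$. Uniformly in $y$,
\[
\Psi(y/k)=\varphi(y)+\frac\tau2\sum_j\big(s_+\partial_{jj}\varphi+s_-|\partial_{jj}\varphi|\big)(y)+O(\tau^2+\tau/k).
\]
As $\sum_j\partial_{jj}\varphi=-2\varphi$, we obtain
\[
\Lambda=1+c_d\tau+O(\tau^2+\tau/k),\qquad
c_d=-s_++\frac{s_-}{2(d-1)}\,\E\big[\varphi\,|\partial_{11}\varphi|\big].
\]
Put $\Sigma=\sum_{j\ge2}e^{\mathrm iy_j}$. Then
\[
\varphi=|\Sigma|^2-(d-1)+2\operatorname{Re}(e^{-\mathrm iy_1}\Sigma),\qquad
\partial_{11}\varphi=-2\operatorname{Re}(e^{-\mathrm iy_1}\Sigma).
\]
Averaging first over $y_1$ gives
\[
\E\big[\varphi\,|\partial_{11}\varphi|\big]=\frac4\pi\,\E\big[|\Sigma|^3-(d-1)|\Sigma|\big].
\]
By the central limit theorem, $|\Sigma|^2/(d-1)$ converges in law to a standard exponential variable $Y$. The moments needed converge too, since $\E|\Sigma|^4\le2(d-1)^2$. As $\E[Y^{3/2}-Y^{1/2}]=\sqrt\pi/4$,
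\[
c_d=-s_++(1+o(1))\,\frac{s_-\sqrt d}{2\sqrt\pi},\qquad d\to\infty .
\]
Thus $c_d>0$ for $d\ge d_0$. For such $d$, taking $K$ and $N/K^2$ large gives $\Lambda\ge1+c_d\tau/2$. Since $N\tau=k^2T$, we get $\Lambda^N\ge e^{cK^2}$, and \eqref{eq:growth} concludes.
\end{proof}

With $\epsilon=e^{-K}$, the payoff in (ii) belongs to the basis and tends to zero with all its derivatives. All exact continuation values are bounded by $d^2e^{-K}$. Nevertheless $P_1^\infty\to\infty$ with $N$ of order $K^2$, for every randomization allowed above. No general two-sided estimate can therefore bound the error of \eqref{eq:exact} by a polynomial in $N$ and $K$ times the projection errors of the exact solution. This does not conflict with \cite[Proposition 2.2]{KLP}, which concerns a different scheme, with a new regression for every candidate feedback.

\subsection{Comparisons with earlier work}

The Jensen argument of \cite{BW,ACLP} is still the justification given for the upper estimate in recent work \cite[Section 3.2]{LLSZ}, where that estimate is called approximate. Rigorous upper bounds are usually obtained from a second computation. Belomestny and Schoenmakers \cite{BS} use a dual martingale. In the nondegenerate uncertain volatility model, Abbas-Turki et al.\ \cite{ACLLS} solve a further control problem built from a smooth candidate. Their bound is valid for every admissible candidate. Ours needs a sufficiently rich basis and sample, but applies to the number that \eqref{eq:scheme} already returns.

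Two-sided analyses need some control of error propagation. The constants in \cite{BP} compound from one date to the next. The bounds of Munos and Szepesv\'ari \cite{MS} assume a bounded function class that is nearly preserved by the Bellman operator, a property known as Bellman completeness. Recent results remove this assumption by changing the algorithm. Mou \cite{Mou} uses Sobolev proximal steps for elliptic diffusions, and van der Laan and Kallus \cite{LK} reweight a softened iteration. To our knowledge, Theorems \ref{thm:general} and \ref{thm:bases} are the first bounds for the plain recursion \eqref{eq:scheme} that are polynomial in $N$ and remain informative when it is exponentially unstable. That least-squares value iteration can diverge has been known since \cite{TVR}.

Several ingredients come from other work. Inequality \eqref{eq:residual} is the standard residual argument of off-policy evaluation. Jiang and Huang \cite{JH} use it to construct valid value intervals when a class of weights contains the density ratio, which is the closest antecedent of our use of $D(\alpha)$. Their endpoints solve minimax problems over classes assumed to be compact. Recursively projected weights on trajectory data appear in the work of Li and Jiang \cite{LJ} on evaluating a fixed policy. The new point in Section \ref{sec:scheme} is that the maximization supplies the missing a priori bound: its gains are nonnegative, and their total mean is $P_1^\infty-J(I)$. Finally, the perturbation in Proposition \ref{prop:control} is in the spirit of Krylov's shaking of the coefficients \cite{Krylov}, and dispersing the initial point is a familiar device in regression Monte Carlo \cite{Rasmussen}.

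\section{Conclusion}\label{sec:conclusion}

Under the conditions of Theorem \ref{thm:main}, the two estimates of the control randomization algorithm enclose the discretized value up to $O(K^{-\gamma})$ with high probability, regression and sampling errors included. The underlying bound holds whether or not the scheme is stable. An instability can make the interval long, but it cannot make the interval miss the value by more than the stated error.

Three limitations remain.
\begin{itemize}
\item We have not optimized the sample size or computed the constants, which depend on the dimension. The results do not certify the particular experiments of \cite{KLP}.
\item The proofs use linear spaces of bounded functions and a running reward depending only on $(x,a)$. They do not cover the sigmoid fits or the general BSDE drivers of \cite{KLP}.
\item We have not determined whether the gap $P_1-P_2$ tends to zero for the specific polynomial basis of Theorem \ref{thm:main}.
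\end{itemize}

\end{document}
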